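\documentclass[a4paper,10pt]{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}

\newcommand{\bbox}{\rule{2mm}{2mm}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\nR}{{\mathbb R}^{\geq 0}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cM}{{\cal M}}
\newcommand{\dia}{{\Diamond}}
\newcommand{\unt}{\mathbin{\cal U}}
\newcommand{\snc}{\mathbin{\cal S}}
\newcommand{\true}{{\tt true}}
\newcommand{\MITL}{\mathrm{MITL}}
\newcommand{\Av}{\mathsf{Av}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Fact}{Fact}

\title{There Is No Largest Decidable Extension of MITL\\ over Infinite Timed Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The timeout logic TLTL of Misra and Roy permits punctual timing constraints, but quantifies its timing variables only at the outermost level. We ask which TLTL formulas can be added to Metric Interval Temporal Logic (MITL) as modalities, freely nested and negated, without losing decidability. We use the pointwise semantics over infinite, strictly monotonic, non-Zeno timed words, and all our modalities look only a bounded time ahead. First we classify an infinite family of TLTL modalities that forbid patterns in the interleaving of timeouts and events. It has exactly four maximal decidable subfamilies, and mixing any two of them makes satisfiability $\Sigma^1_1$-complete. Hence MITL has no largest decidable extension. Next we prove that every recursively enumerable Turing degree is the degree of MITL extended by one modality, a Boolean combination of TLTL formulas. More generally, the subsets of a finite set of such modalities can be given any monotone assignment of these degrees. It follows that recognizing the bounded modalities which preserve decidability is $\Sigma^0_3$-hard.
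\end{abstract}

{\sf Keywords:} Real time logics, Timeout constraints, Punctuality, Timed automata, Decidability, Turing degrees

\section{Introduction}\label{intro}

A specification language for real-time systems has to trade expressive power against decidability. Over dense time and infinite behaviors, the punctual requirement ``$q$ occurs exactly one time unit from now'' already makes temporal logic undecidable~\cite{AH94,OW06}. MITL~\cite{AFH96} restores decidability by banning punctual intervals, and much later work has enlarged it. The logic TLTL of Misra and Roy~\cite{MR10} takes another route. It keeps punctual comparisons between a clock $x$ and static timing variables, and confines the quantifiers to the front of the formula.

When Misra and Roy compare TLTL with other logics, they rewrite a timed operator in the form $\forall t_0.(x=t_0\Rightarrow\phi)$. Doing so inside a larger formula puts the quantifier under negations and temporal operators, outside the syntax of TLTL. This raises the question of which TLTL formulas can safely be used in that way, as modalities.

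As an example, suppose that each $p$-event sets a timeout which expires one time unit later. Consider the following requirements on a window of length one.
\begin{itemize}
\item Between two successive expiries there is never exactly one $q$-event.
\item Between two successive $q$-events there is never exactly one expiry.
\end{itemize}
Section~\ref{avoid} turns each requirement into a modality. We shall see that MITL stays decidable when either modality is added, and becomes highly undecidable when both are.

The aim of this paper is to show that the decidable extensions of MITL have no largest member and admit no effective criterion. All results concern the pointwise semantics over infinite, strictly monotonic, non-Zeno timed words.
\begin{itemize}
\item For each word $u$ over $\{a,b\}$ with at least three runs of equal letters, we define a TLTL modality $\Av_u$. The examples above are $\Av_{aba}$ and $\Av_{bab}$. A set of these modalities gives a decidable logic if and only if its words all have the same first letter and all have the same last letter. Otherwise satisfiability is $\Sigma^1_1$-complete (Theorems~\ref{dec} and~\ref{undec}).
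\item For Boolean combinations of TLTL formulas, used as single modalities, there is no such dichotomy. Every recursively enumerable (r.e.) degree occurs, as does every finite monotone pattern of such degrees (Theorem~\ref{degrees}). In particular, some of these logics are undecidable although the halting problem does not reduce to them.
\end{itemize}
The modalities involved are all bounded. Thus questions about one modality in isolation, such as its equivalence to another, are decidable~\cite{ORW09}. Whether it can be nested safely is not (Corollary~\ref{meta}).

Section~\ref{logic} defines the logics, and Section~\ref{embed} collects the tools we need from automata theory. Section~\ref{compare} discusses earlier work. Sections~\ref{decide} and~\ref{undecide} prove the classification, and Section~\ref{all} proves the theorem on degrees. Section~\ref{mc} treats model checking, and Section~\ref{discussion} states the limits of the results.

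\section{TLTL Formulas as Modalities}\label{logic}

\subsection{Syntax and Semantics}

A \emph{timed word} is an infinite sequence of \emph{events}. Each event has a time in $\nR$ and a \emph{label}, which is a subset of a finite set of propositions. The times increase strictly and are unbounded. We identify an event with its time, and call it a $p$-event if its label contains $p$. A set of times is \emph{$B$-sparse} if each interval $[n,n+1)$, $n\in\N$, contains at most $B$ of its points. A word has \emph{variability} $B$ if its set of events is $B$-sparse.

A \emph{TLTL modality} is an expression
\[ M(p_1,\ldots,p_n)\ =\ \forall t_1\ldots t_k.\,\theta, \]
where $\theta$ is an LTL formula over $p_1,\ldots,p_n$ and constraints $x\sim t_j+c$, with $0\le j\le k$, $c\in\N$ and ${\sim}\in\{<,=,>\}$. The clock $x$ denotes the time of the event at which the constraint is evaluated. The modality holds at an event $t$ if $\theta$ holds there for $t_0=t$ and all $t_1,\ldots,t_k\in\nR$. We do not need the dynamic timeout variable of~\cite{MR10}.

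A \emph{Boolean TLTL modality} is a Boolean combination of TLTL modalities, regarded as one connective. Its components are not made available separately. A modality is \emph{bounded} if, for some $h$, its value at $t$ depends only on the events in $[t,t+h]$.

For a set $\cM$ of modalities, the logic $\MITL[\cM]$ has the grammar
\[ \phi ::= p \;|\; \neg\phi \;|\; \phi\vee\phi \;|\; \phi\unt_I\phi \;|\; \phi\snc_I\phi \;|\; M(\phi,\ldots,\phi), \]
where $M\in\cM$ and $I$ is a nonsingular interval with rational or infinite endpoints. Formulas are evaluated at events. The formula $\phi\unt_I\psi$ holds at $t$ if $\psi$ holds at some later event $t'\in t+I$ and $\phi$ holds at all events strictly between. The operator $\snc_I$ is its past counterpart, and $\dia_I\phi$ abbreviates $\true\unt_I\phi$. Operators without a subscript have their usual LTL meaning. A word is a model of a formula if the formula holds at its first event. We call a logic \emph{decidable} if its satisfiability problem is.

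\subsection{Avoidance Modalities}\label{avoid}

The \emph{merge} of $p$ and $q$ at $t$ is the following word over $\{a,b\}$. For $s\in[t,t+1)$, place a letter $a$ at $s$ if $s$ is a $p$-event, and a letter $b$ at $s$ if $s+1$ is a $q$-event. Read the letters in increasing order, with $b$ before $a$ in case of a tie.

Call an event \emph{active} for $r$ if it satisfies $r\wedge\neg\dia_{(0,1)}r$. Active events are at least one unit apart. For a word $u$ over $\{a,b\}$, define
\begin{quote}
$\Av_u(r,p,q)$ holds at $t$ iff $t$ is not active for $r$, or $u$ is not a factor of the merge of $p$ and $q$ at $t$.
\end{quote}
This is a bounded TLTL modality. Indeed, an occurrence of $u=u_1\cdots u_k$ is given by times $t_0\le t_1\le\cdots\le t_k<t_0+1$ such that
\begin{itemize}
\item $t_i$ is a $p$-event if $u_i=a$, and $t_i+1$ is a $q$-event if $u_i=b$;
\item for $1\le i<k$, we have $t_i=t_{i+1}$ only if $u_iu_{i+1}=ba$;
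\item there are no other $p$-events in $[t_1,t_k)$ and no other $q$-events in $(t_1+1,t_k+1]$.
\end{itemize}
These conditions are Boolean combinations of formulas such as $\dia(q\wedge x=t_i+1\wedge x<t_j+1)$, and so is activity.

A \emph{run} of a finite word is a maximal factor consisting of equal letters. Let $U$ be the set of words over $\{a,b\}$ with at least three runs. For a letter $\alpha$, we write $\bar\alpha$ for the other letter.

\section{An Embedding in Timed Automata and MSO}\label{embed}

\subsection{Reduction to Bounded Variability}

Timed automata are those of Alur and Dill~\cite{AD94}: they have B\"uchi acceptance, no silent transitions, and guards comparing single clocks with rational constants. We use two known results.

\begin{Fact}[\cite{AFH96,Wil94}]\label{f1}
From an MITL formula one can compute a timed automaton that accepts exactly its models.
\end{Fact}

\begin{Fact}[\cite{Wil94}]\label{f2}
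Consider monadic second order logic (MSO) over events, with order, labels, and comparisons of the distance between two events with rational constants. Languages of timed automata are effectively definable in it. Given a sentence and $V\in\N$, it is decidable whether the sentence has a model of variability $V$.
\end{Fact}

Every modality constructed in this paper is given by a first order condition on events and their distances. By Fact~\ref{f2}, it therefore suffices to compute from a formula $\phi$ a number $V$ such that $\phi$, if satisfiable, has a model of variability $V$.

Give each occurrence in $\phi$ of a modality from $\cM$ a fresh \emph{result proposition} and fresh \emph{argument propositions}. Replace the occurrences by their result propositions, and add conjuncts saying that each argument proposition always agrees with the corresponding rewritten argument. This gives an MITL formula $\phi^\flat$. A word is \emph{consistent} if each result proposition holds exactly where its modality, applied to its argument propositions, holds. A consistent model of $\phi^\flat$ satisfies $\phi$. Conversely, any model of $\phi$ becomes a consistent model of $\phi^\flat$ when the fresh propositions are added.

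\subsection{Changing an Accepted Word}

Let $\cA$ be a timed automaton. Choose $\eta$ with $1/\eta\in\N$ such that all constants of $\cA$ are multiples of $\eta$. The intervals $[i\eta,(i+1)\eta)$ are \emph{slots}, and $t\bmod\eta$ is the \emph{phase} of $t$.

\begin{Lemma}\label{pins}
One can compute $B$ and $K$ from $\cA$ with the following property. For every accepted word $w$ there are a $B$-sparse set $Q\supseteq\eta\N$ of \emph{pins} and a colouring $\sigma$ of $\nR$ with $K$ colours such that each operation below turns $w$ into an accepted word.
\begin{description}
\item[$(o_1)$] Move every event $t$ to $g(t)$, where $g$ is an increasing bijection of $\nR$ with $g(t+\eta)=g(t)+\eta$ for all $t\in Q$.
\item[$(o_2)$] Delete the events in a family of disjoint intervals $(s,s']$, where each $[s,s']$ is free of pins and $\sigma(s)=\sigma(s')$.
\end{description}
\end{Lemma}
{\bf Proof.} Fix an accepting run, and let $C\eta$ be the largest constant of $\cA$. In each slot select its left endpoint, the last reset of each clock that is reset there, and one event entering an accepting location if there is one. Let $Q$ consist of the times $s+i\eta$ with $s$ selected and $0\le i\le C$. The colour $\sigma(t)$ records the location after the events up to and including $t$, and the set of clocks reset by then in the slot of $t$.

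We reuse the transitions of the run. Consider a clock tested at a surviving event $t$, and let $s$ be its most recent reset in the original run ($s=0$ if there is none).

\noindent{\sf Case 1:} The reset occurs earlier in the slot of $t$. The value of the clock lies in $(0,\eta)$. This remains so under $(o_1)$, since $g$ fixes $\eta\N$. It remains so under $(o_2)$, since the first reset of the clock in this slot enlarges the second component of $\sigma$ and so is not deleted.

\noindent{\sf Case 2:} Otherwise $s$ is selected. Under $(o_1)$ we have $g(s+i\eta)=g(s)+i\eta$ for $i\le C$, so all comparisons with constants are preserved. Under $(o_2)$ the value of the clock is unchanged.

Under $(o_2)$ the remaining transitions form a path, because the two ends of each deleted interval have the same location. The selected accepting events survive. \hfill\bbox

\medskip
We apply $(o_2)$ by \emph{loop erasure}. Let $s_1<\cdots<s_n$ be the events in an open interval free of pins, and take $s_0<s_1$ in that interval. Find the last $s_i$ with the colour of $s_0$ and delete the events in $(s_0,s_i]$. Keep $s_{i+1}$, if it exists, and continue from it. Fewer than $K$ events remain. Hence, given a $B'$-sparse set of \emph{protected} times, we can reduce the variability to $K(B+B')$ without deleting a protected event.

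\section{A Comparison with Other Logical Formalisms}\label{compare}

\subsection{Extensions of MITL}

MITL has been extended by automata modalities~\cite{Wil94}, by counting and Pnueli modalities~\cite{HR07,HM24}, and by non-adjacent freeze quantification~\cite{KMMP21}. Metric temporal logic (MTL) with past and rational constants lies at the other extreme: over signals it has the full power of first order logic with order and metric~\cite{HOW13}, and it is undecidable. Punctuality can also be admitted in restricted positions~\cite{BMOW07,HKM26}, but then operators cannot be nested and negated freely.

Modalities whose consistent words are accepted by timed automata can always be combined, since one simply intersects the automata. Such modalities cannot rule out a largest decidable logic. Our decision procedure does not check consistency with an automaton on all words. Instead it changes the timing of a given model.

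\subsection{Finite Timed Words}

The closest precedent for two incompatible logics concerns finite words. There future MTL is decidable~\cite{OW07}, even with non-punctual past operators~\cite{MKP14}. So is its mirror image, while punctuality in both directions is undecidable. This example does not carry over to infinite words, where future MTL is already undecidable~\cite{OW06}.

\subsection{Related Ideas outside Real Time}

Proving decidability through an operation that preserves all the constraints is an idea from constraint satisfaction. There too one finds several maximal tractable classes, for instance in the classification of Bodirsky and K\'ara~\cite{BK10}. Theorem~\ref{degrees} is analogous to Hanf's theorem that finitely axiomatizable theories occur in every r.e.\ degree~\cite{Han65}. Controlling the behavior of a machine from arbitrary configurations, as in Lemma~\ref{program}, goes back to Shepherdson~\cite{She65}.

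\section{Decision Procedure for Avoidance Modalities}\label{decide}

\subsection{Rich Factors}

Fix $\ell\ge1$. A finite word is \emph{rich} if it is a product of $2\ell$ factors, each containing every letter that occurs in the word. The empty word is rich. The next lemma uses the arch factorization of~\cite{Heb91}.

\begin{Lemma}\label{rich}
In a word with at most $k$ distinct letters, one can mark fewer than $(2\ell)^k$ positions so that every maximal unmarked factor is rich.
\end{Lemma}
{\bf Proof.} Use induction on $k$, the empty word being trivial. Repeatedly cut off a shortest prefix that contains all letters of the original word. If this succeeds $2\ell$ times, the word is rich. Otherwise mark the last position of each of these prefixes. At most $2\ell$ pieces remain, and each misses a letter. By induction, the total number of marks is at most $(2\ell-1)+2\ell((2\ell)^{k-1}-1)=(2\ell)^k-1$. \hfill\bbox

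\subsection{Satisfiability Checking}

\begin{Theorem}\label{dec}
Let $\alpha,\beta\in\{a,b\}$. The extension of MITL by all modalities $\Av_u$ such that $u\in U$ begins with $\alpha$ and ends with $\beta$ is decidable.
\end{Theorem}
{\bf Proof.} Let $\phi$ be a formula, and let $\ell$ bound the lengths of the words $u$ in it. For each occurrence of a modality, extend $\phi^\flat$ by a proposition that marks exactly its active events, and require its result proposition at all other events. Let $\cA$ be the automaton for this formula. In any accepted word, consistency then has to be checked only at the marked events.

Let $w$ be a consistent accepted word, with pins $Q$. Let $\pi$ be the one word among $ab$, $ba$, $aba$, $bab$ that begins with $\bar\beta$ and ends with $\bar\alpha$. We rearrange the merges into long runs following $\pi$, and then shorten those runs.

\medskip\noindent{\sf Step 1: Cuts.} Whenever a modality $\Av_u$ is false at an event, choose one occurrence of $u$ in its merge as a \emph{witness}. Let $Z$ consist of the pins, the active events, and the events that make up the witnesses. This set is sparse, with a bound computable from $\phi$.

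For $n\in\N$, list the phases of the events in $[n,n+2)$ in increasing order. Label a phase $\theta$ by the tuple of labels at the times $n+i\eta+\theta$, $0\le i<2/\eta$, using a blank where there is no event. This gives a word over an alphabet independent of $w$ and $n$.

Cut $[0,\eta)$ at the phases of $Z\cap[n-1,n+2)$, and apply Lemma~\ref{rich} between these cuts. We obtain a set $\Phi_n\ni 0$ of phases, of computably bounded size, such that each component of $[0,\eta)\setminus\Phi_n$ carries a rich word. In each component choose a \emph{midpoint}, not among the listed phases, such that every letter occurring in the component occurs at least $\ell$ times on each side of it.

A time in $[n,n+1)$ is a \emph{cut time} if its phase is in $\Phi_n$. The open intervals between consecutive cut times are \emph{segments}.

\medskip\noindent{\sf Step 2: Moving the events.} Call the phases of events in $[n,n+1)$ \emph{early}, and those of events in $[n+1,n+2)$ \emph{late}. Choose an increasing bijection $h_n$ of $[0,\eta)$ that fixes $\Phi_n$ and, within each component, sends the early phases
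\begin{itemize}
\item below all late phases, if $\pi=ab$;
\item above all late phases, if $\pi=ba$;
\item into a neighbourhood of the midpoint containing no late phase, if $\pi=bab$;
\item below or above all late phases according as they lie below or above the midpoint, if $\pi=aba$.
\end{itemize}
Such a map exists because there are finitely many phases to place. Put $g_0=\mathrm{id}$ and $g_{n+1}=g_n\circ h_n^{-1}$. For $t\in[n,n+1)$ with phase $\theta$, define
\[ g(t)=t-\theta+g_n(\theta). \]
This is an increasing bijection that preserves every slot. The maps $g_n$ and $g_{n+1}$ agree on $\Phi_n$, so $g(t+\eta)=g(t)+\eta$ for each pin $t$. By $(o_1)$, the word $g(w)$ is accepted.

Let $s,s'\in[n,n+1)$ lie in the same slot, with phases $\theta,\theta'$. Then
\begin{equation}\label{order}
g(s)\sim g(s'+1)-1 \quad\mbox{iff}\quad h_n(\theta)\sim\theta' \qquad ({\sim}\in\{<,=,>\}).
\end{equation}
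For different slots the order is unchanged. Thus, for each segment $S$, the events of $S$ and the shifted events of $S+1$ now form two or three consecutive \emph{parts}, possibly empty, in the order $\pi$. A label that occurs in $S$ occurs at least $\ell$ times in each part coming from $S$, and likewise for $S+1$.

\medskip\noindent{\sf Step 3: Consistency.} Fix an occurrence $\Av_u(r,p,q)$ and an active event $t$. Both $t$ and $t+1$ are cut times, so $g(t+i)=g(t)+i$ for $i=1,2$. Hence the same events contribute to the old and the new merge. By (\ref{order}), a letter placed at a cut time keeps its order relative to every other letter. All letters of a witness are placed at cut times. So if $u$ occurred in the old merge, it occurs in the new one.

Conversely, the letters placed in one segment form a factor of the merge. If they are all equal, this factor is unchanged. Otherwise call it \emph{mixed}. In the new merge, a mixed factor consists of runs of length at least $\ell$ in the order $\pi$. Suppose that an occurrence of $u$ overlaps it.
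\begin{itemize}
\item The occurrence cannot contain the factor, since $|u|\le\ell$.
\item It cannot lie inside the factor, since it would then have at most two runs.
\item If it sticks out on the left only, it ends in the first run, and so ends with $\bar\beta$.
\item If it sticks out on the right only, it begins in the last run, and so begins with $\bar\alpha$.
\end{itemize}
All cases are impossible. Every occurrence of $u$ in the new merge therefore avoids the mixed factors, and was present in the old merge. Hence $g(w)$ is consistent.

\medskip\noindent{\sf Step 4: Deleting events.} Protect $g(s)$ and $g(s+1)$ for every cut time $s$. In every part, also protect the first $\ell$ events with each label, or all of them if there are fewer. This set has a computable sparsity bound and contains the active events. Apply Lemma~\ref{pins} afresh to $g(w)$ and erase loops.

In each merge, a run shorter than $\ell$ stays intact, and every other run keeps at least $\ell$ letters. The set of factors of length at most $\ell$ is therefore unchanged. We obtain a consistent accepted word whose variability is bounded computably in $\phi$, and Fact~\ref{f2} completes the proof. \hfill\bbox

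\section{Undecidability of Mixed Avoidance Modalities}\label{undecide}

\subsection{Forcing Alternation}

Let $u,v\in U$ have length at most $\ell$ and differ in their last letters or in their first letters. In a word $z$ over $\{a,b\}$, number the $a$'s by $0,1,2,\ldots$, and separately number the $b$'s. Count from the left if the last letters of $u$ and $v$ differ, and from the right otherwise. For sets $X,Y$ of residues modulo $4\ell$, let $z[X,Y]$ be the subword formed by the $a$'s with numbers in $X$ and the $b$'s with numbers in $Y$.

\begin{Lemma}\label{alternate}
There is a finite list of triples $(f,X,Y)$, with $f\in\{u,v\}$, having the following property. A word $z$ that begins and ends with $(ab)^\ell$ belongs to $(ab)^*$ if and only if, for every triple, $f$ is not a factor of $z[X,Y]$.
\end{Lemma}
{\bf Proof.} We treat different last letters; the other case is its mirror image. Say that $u=u'a$ begins with $\alpha$, and that $v$ ends with $b$. An alternating word of length $2k$ contains every word of length $k$ as a subword. In the two-way infinite alternating word, fix a position $i$ carrying an $a$, and select
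\begin{itemize}
\item positions spelling $u'$ among the $2\ell$ positions ending at $i$;
\item the positions $i+1$ and $i+2$;
\item positions spelling $b^\ell\bar\alpha^\ell$ among the next $4\ell$ positions.
\end{itemize}
Repeat this selection with period $8\ell$. It is described by residue sets $X,Y$. Put $(u,X,Y)$ on the list, for each of the $4\ell$ choices of $i$ modulo $8\ell$. Do the same for $v$, with the letters exchanged.

Suppose that $z\in(ab)^*$. For the triple just described, $z[X,Y]$ is a factor of a power of $u'\,ba\,b^\ell\bar\alpha^\ell$. As in Step~3 above, no occurrence of $u$ overlaps $b^\ell\bar\alpha^\ell$. An occurrence must therefore be a prefix or a suffix of $u'ba$. The prefix is $u'b\ne u$. If the suffix is $u$, then $u'b=\gamma u'$ for a letter $\gamma$, so $u'\in b^*$, contrary to $u\in U$. Thus $u$ does not occur. The same argument applies to $v$.

Now suppose that $z\notin(ab)^*$. Its longest alternating prefix is proper and has length at least $2\ell$. Say that this prefix ends with $a$ at position $i$. The next letter of $z$ is the $a$ that would stand at position $i+2$ in the alternating word. For the triple belonging to $i$, the word $z[X,Y]$ thus contains $u'a=u$. If the prefix ends with $b$, we find $v$ in the same way. \hfill\bbox

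\subsection{Encoding 2-counter Machines}

It is $\Sigma^1_1$-hard to decide whether a nondeterministic 2-counter machine, started with empty counters, has a computation that visits its initial instruction infinitely often~\cite{AH94}.

\begin{Theorem}\label{undec}
If $u,v\in U$ differ in their first letters or in their last letters, then satisfiability for $\MITL[\Av_u,\Av_v]$ is $\Sigma^1_1$-complete. This remains so when further avoidance modalities are added.
\end{Theorem}
{\bf Proof.} Require
\[ r\wedge\Box\bigl(r\Rightarrow\neg\dia_{(0,1)}r\wedge\dia_{(0,1]}r\bigr). \]
The $r$-events then divide time into \emph{rows} of length one. Each row encodes a configuration. Its $r$-event carries the instruction, and the value of counter $j$ is its number of $c_j$-events. These events may occur only at offsets in $(1/3,2/3)$.

Each row also has $2\ell$ \emph{sentinel} events at fixed rational offsets in $(0,1/3)$, and $2\ell$ more in $(2/3,1)$. A sentinel with proposition $e$ and offset $\rho$ is enforced by requiring, at each $r$-event,
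\[ \neg e\wedge\neg\dia_{(0,\rho)}e\wedge\dia_{(0,\rho]}e\wedge\neg\dia_{(\rho,1)}e. \]
For each counter $j$, require that
\begin{itemize}
\item $p_j$ holds exactly at the first, third, \ldots\ sentinels and at the $c_j$-events, except for the last $c_j$-event of a row whose instruction decrements $j$;
\item $q_j$ holds exactly at the second, fourth, \ldots\ sentinels and at the $c_j$-events, except for the last $c_j$-event of a row that follows an increment of $j$.
\end{itemize}
LTL with auxiliary propositions expresses these conditions. It also expresses the initial configuration, the control flow with its zero tests, and recurrence. It can further label the $p_j$-events and the $q_j$-events of each row with their numbers modulo $4\ell$, counted from either end. Write $p_j^X$ and $q_j^Y$ for the events whose numbers lie in $X$ and $Y$. Finally, add
\[ \Box\,\Av_f(r,p_j^X,q_j^Y) \]
for $j=1,2$ and every triple $(f,X,Y)$ of Lemma~\ref{alternate}.

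At each $r$-event, the merge of $p_j$ and $q_j$ begins and ends with $(ab)^\ell$. In a model it therefore lies in $(ab)^*$. So the number of $p_j$-events in a row equals the number of $q_j$-events in the next row, and the counters are updated correctly.

Conversely, given a recurring computation, place the counter events row by row. Choose the offsets of the $q_j$-events of the next row to alternate with those of the $p_j$-events of the current row. After an increment, put one further $c_j$-event after them. Density allows this within $(1/3,2/3)$, at distinct times. The resulting word is a model.

For the upper bound, a timed word can be coded by a function on $\N$, and the truth of a formula is arithmetical in this code. \hfill\bbox

\begin{Corollary}\label{nolargest}
The logics $\MITL[\Av_{aba}]$ and $\MITL[\Av_{bab}]$ are decidable. No decidable logic that is effectively closed under conjunction admits effective, equivalence preserving translations from both.
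\end{Corollary}
{\bf Proof.} The first claim is a case of Theorem~\ref{dec}. The formula built for Theorem~\ref{undec} is the conjunction of one formula from each logic. \hfill\bbox

\section{Logics of Every Recursively Enumerable Degree}\label{all}

To obtain a prescribed degree, we want a modality that checks the steps of one fixed program. The obstacle is that MITL could use the long configurations of this program as storage for some other computation. We prevent this by hiding marks in the timing of long configurations. A mark switches the check off, and a timed automaton cannot exclude it. Only computations between two short configurations will remain reliable.

\subsection{Counter Programs}

A \emph{counter program} is deterministic and has instructions to increment, decrement, clear and copy counters, to jump on a zero test, and to halt. Decrementing zero has no effect. Instructions are numbered by positive integers. The \emph{size} of a configuration is its instruction number plus the sum of its counters.

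\begin{Lemma}\label{program}
From an index of an r.e.\ set $W$ one can compute a counter program, with a designated final configuration, such that
\begin{enumerate}
\item on input $n$, it reaches the final configuration if and only if $n\in W$;
\item with an oracle for $W$, one can compute from $N$ a bound on the sizes of all configurations in finite computations whose first and last configurations have size at most $N$.
\end{enumerate}
\end{Lemma}
{\bf Proof.} The predicate ``$n$ is enumerated into $W$ within $y$ steps'' is primitive recursive. Compute it by a loop program~\cite{MR67} that never assigns to $n$ or $y$ and begins by clearing its other counters. Give each loop a private counter, which is decremented once per iteration and is not touched by the body. By induction on nesting depth, this code terminates from any instruction and any counter values.

The program repeats this test and increments $y$ after each failure. After a success it clears all counters and halts. This gives the first claim.

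For the second, consider each of the finitely many configurations of size at most $N$. Run the program until it halts or begins a fresh test. In the latter case, ask whether the current $n$ is in $W$. If so, continue until the program halts. If not, continue until $y>N$, after which the size always exceeds $N$. The largest size seen is the required bound. \hfill\bbox

\subsection{The Modalities}

Fix $m\ge1$ and an r.e.\ set $W_I$ for each nonempty $I\subseteq\{1,\ldots,m\}$. Let $\Pi_I$ be the program for $W_I$. Give these programs disjoint sets of instruction numbers, all at most $L$, and the same counters $1,\ldots,d-1$.

An event $t$ is a \emph{start} if there is no event in $(t,t+2d]$. Its \emph{frame} is the interval $(t+2d,t+4d)$. Starts are more than $2d$ apart, so frames are disjoint. Two frames are \emph{consecutive} if their starts are exactly $4d$ apart. For $0\le i<d$, \emph{register} $i$ of the frame is the interval $(t+2d+i,\,t+2d+i+1)$.

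A frame has \emph{tag} $I$ if the number of events in register $0$ is an instruction number of $\Pi_I$. It then encodes a configuration of $\Pi_I$, with the counters given by the numbers of events in the other registers. Its size is its number of register events.

If $s$ is a register event and $s+d$ is an event, we call $s+d$ the \emph{twin} of $s$. The \emph{mark} of a frame is its number of register events without a twin, capped at $m+3$. Frames are named by their marks:
\[
\begin{array}{c|c|c|c|c}
0 & 1,\ldots,m & m+1 & m+2 & m+3\\ \hline
\mbox{honest} & \mbox{joker} & \mbox{source} & \mbox{sink} & \mbox{void}
\end{array}
\]

Let $F,F'$ be consecutive frames with the same tag. We say that $F'$ \emph{follows} $F$ if it holds the instruction that comes next from the configuration of $F$, and its counters are obtained from those of $F$ as follows. Regard a counter as the set of offsets of the events in its register. An increment adds one offset after the existing ones, and a decrement removes the last offset, if any. Clearing empties the set, and copying replaces it by the set being copied. All other counters keep their offsets.

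The pair $(F,F')$ is \emph{linked} if
\begin{quote}
$F$ is a source, or $F'$ is a sink, or both are honest and $F'$ follows $F$.
\end{quote}
For $1\le j\le m$, the modality $M_j$ has no arguments. It holds at $t$ if and only if
\begin{description}
\item[$(m_1)$] $t$ and $t+4d$ are starts, and their frames $F,F'$ have the same tag $I$, with $j\in I$; and
\item[$(m_2)$] $(F,F')$ is linked, or one of the two marks lies in $I\setminus\{j\}$.
\end{description}

This is a bounded Boolean TLTL modality. Starts, instruction numbers and zero tests need only the variable $t_0$. The statement that at least $k$ register events lack a twin is the negation of a TLTL modality with $k$ quantified variables. Equality of two sets of offsets, possibly ignoring a last event, needs one universally quantified variable.

\subsection{The Degree of Satisfiability}

\begin{Theorem}\label{degrees}
Given indices of r.e.\ sets $W_I$, for $\emptyset\ne I\subseteq\{1,\ldots,m\}$, one can compute bounded Boolean TLTL modalities $M_1,\ldots,M_m$ without arguments such that the following holds. For each nonempty $J\subseteq\{1,\ldots,m\}$, satisfiability for $\MITL[M_j:j\in J]$ is Turing equivalent to the join of the sets $W_I$ with $\emptyset\ne I\subseteq J$.
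\end{Theorem}
{\bf Proof.} Take the modalities just defined, and write $\mathit{st}$ for $\neg\dia_{(0,2d]}\true$.

\medskip\noindent{\sf Lower bound.} Let $I\subseteq J$. In the \emph{canonical frame} of a configuration, a register with value $k$ has events at the offsets $i/(i+1)$, $1\le i\le k$. These events have twins, and the frame has no other events. An MITL formula can say that the current event is a start with a given canonical frame, since $\neg\dia_{(\rho,\rho')}\true\wedge\dia_{(\rho,\rho']}\true$ places the next event after offset $\rho$ at $\rho'$. Let $\kappa_n$ and $\kappa_{\rm fin}$ be these formulas for the initial configuration of $\Pi_I$ on input $n$ and for its final configuration. Consider
\begin{equation}\label{query}
\kappa_n\wedge\Bigl(\bigl(\mathit{st}\Rightarrow\bigwedge_{j\in I}M_j\bigr)\unt\kappa_{\rm fin}\Bigr).
\end{equation}
If $n\in W_I$, the canonical frames of the computation, placed consecutively and followed by arbitrary later events, give a model.

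Conversely, in a model the starts up to the witness for $\kappa_{\rm fin}$ are $4d$ apart, because no start lies between two starts at distance $4d$. Their frames have tag $I$. We claim that each is either a sink, or an honest frame whose configuration is reachable on input $n$. This holds for the first frame. Suppose that it holds for $F$, and let $F'$ be the next frame. Take $j$ to be the mark of $F'$ if this lies in $I$, and any element of $I$ otherwise. Then $M_j$ forces $(F,F')$ to be linked. As $F$ is not a source, the claim holds for $F'$.

The final frame is honest, so $n\in W_I$. Thus (\ref{query}) reduces $W_I$ to satisfiability.

\medskip\noindent{\sf Upper bound.} Let $\phi\in\MITL[M_j:j\in J]$. Extend $\phi^\flat$ by a proposition that marks exactly the starts, and require the result propositions to be false elsewhere. Let $\cA$ be its automaton, and let $w$ be a consistent accepted word with pins $Q$. We shall neither move nor delete a start. Since the words we construct are accepted, they will have exactly the starts of $w$.

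\medskip\noindent{\sf Step 1: Marks can be planted.} Compute $B'$ bounding the number of starts and points of $Q\cup(Q+\eta)$ in any interval of length $d$. Put $N=B'+m+3$. Call an honest tagged frame \emph{small} if its size is at most $N$, and \emph{large} otherwise.

A large frame has at least $m+3$ twins that are neither starts nor points of $Q\cup(Q+\eta)$. Moving $k\le m+3$ of them slightly gives the frame mark $k$. Its registers and all other frames are unaffected. Such moves, in any collection of frames, are realized by one increasing bijection that fixes $Q\cup(Q+\eta)$. By $(o_1)$, we may therefore give the large frames any marks we like.

\medskip\noindent{\sf Step 2: Choosing the marks.} Partition the honest tagged frames into \emph{chains}. A chain is a maximal sequence of consecutive honest frames with the same tag, each following the one before. It has a first frame, and may be infinite. Treat a chain with tag $I$ as follows.

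\noindent{\sf Case 1:} $I\subseteq J$ and the chain has a small frame. Make the frames before its first small frame sources. If it has a last small frame, make the frames after that one sinks.

\noindent{\sf Case 2:} $I\subseteq J$ and the chain has no small frame. Make its first frame void and the others sinks.

\noindent{\sf Case 3:} There is some $i\in I\setminus J$. Change every large frame. Make it void if it is the only frame of the chain. Otherwise make it a source if it is first, a sink if it is last, and a joker with mark $i$ if it is neither.

We check that the values of $M_j$, $j\in J$, are preserved. Condition $(m_1)$ is unaffected. So consider consecutive frames $F,F'$ with the same tag.

If they belong to one chain, $(m_2)$ held before. In Cases 1 and 2 the pair is still linked. In Case 3 it is linked or contains a joker with mark $i\ne j$. Hence $(m_2)$ still holds.

Otherwise, $F$ was not honest or was last in its chain, and $F'$ was not honest or was first in its chain. A last frame never becomes a source or a joker, and a first frame never becomes a sink or a joker. The third alternative in the definition of a link was false, and it stays false. Hence $(m_2)$ keeps its value.

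The new word is thus consistent. Each tagged frame that is still honest is small, or lies on a computation of some $\Pi_I$, $I\subseteq J$, between two small frames. By Lemma~\ref{program}, its size is at most a number $N'$ computable from $\phi$ with the stated oracle.

\medskip\noindent{\sf Step 3: Deleting events.} Apply Lemma~\ref{pins} afresh to the new word. Protect
\begin{itemize}
\item all starts;
\item all register events of honest tagged frames;
\item in every frame, the first $L+1$ events of register $0$ and the first $m+3$ register events without a twin, or all of them if there are fewer.
\end{itemize}
Cut each register at the times $s$ for which $s$ or $s+d$ is a pin or is protected. In each remaining open interval, consider the times $s$ such that $s$ or $s+d$ is an event. Erase loops with respect to the colouring $(\sigma(s),\sigma(s+d))$, always deleting the events in $(s,s']$ and in $(s+d,s'+d]$ together. Fewer than $K^2$ such times remain in the interval. Outside the registers and their translates by $d$, use ordinary loop erasure, keeping the protected events. By $(o_2)$ the result is accepted.

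A surviving register event has a twin exactly when it had one before. Together with the choice of protected events, this shows that all marks and tags are unchanged, and that untagged frames stay untagged. The registers of honest tagged frames are unchanged too. These data determine every $M_j$, so the word is consistent.

Its variability is bounded computably in $\phi$ and $N'$. By Fact~\ref{f2}, satisfiability is decidable with the oracle. \hfill\bbox

\begin{Corollary}\label{meta}
The following hold for bounded Boolean TLTL modalities.
\begin{enumerate}
\item Every r.e.\ degree is the degree of satisfiability for some $\MITL[M]$. In particular, one such logic is undecidable although the halting problem does not Turing reduce to it.
\item The set of $M$ for which $\MITL[M]$ is decidable is $\Sigma^0_3$-hard. Neither this set nor its complement is r.e.
\item Let $\cal D$ be a family of nonempty subsets of $\{1,\ldots,m\}$, closed under nonempty subsets. There are $M_1,\ldots,M_m$ such that, for nonempty $J$, the logic $\MITL[M_j:j\in J]$ is decidable exactly when $J\in\cal D$.
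\end{enumerate}
\end{Corollary}
{\bf Proof.} For the first two claims take $m=1$. There are r.e.\ degrees strictly between those of the decidable sets and the halting problem, and the index set of the decidable r.e.\ sets is $\Sigma^0_3$-complete~\cite{Soa87}. For the third, let $W_I$ be empty when $I\in\cal D$, and the halting set otherwise. \hfill\bbox

\medskip
Taking $\cal D$ to consist of the singletons gives arbitrarily many decidable logics that are pairwise incompatible. So no finite collection of decidable logics $\MITL[\cM]$ includes all the modalities that are decidable on their own.

\section{Model Checking}\label{mc}

The model checking problem asks whether every word accepted by a given timed automaton $\cal B$ satisfies a given formula $\phi$.

\begin{Corollary}
Model checking is decidable for the logics of Theorem~\ref{dec} and undecidable for those of Theorem~\ref{undec}. For the logics of Theorem~\ref{degrees}, it has the same degree as satisfiability.
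\end{Corollary}
{\bf Proof.} For the lower bounds let $\cal B$ accept all words. For the upper bounds, apply the proofs to $\neg\phi$, with $\cA$ replaced by its product with $\cal B$. They give a counterexample of bounded variability whenever there is a counterexample. Fact~\ref{f2} then applies. \hfill\bbox

\section{Discussion}\label{discussion}

Over infinite timed words, a decidable logic beyond MITL involves a choice between incompatible features. Particular families of modalities can be classified, as the avoidance modalities with at least three runs have been here. By Corollary~\ref{meta}, no effective criterion extends such a classification to all bounded first order modalities.

We have proved these results for the pointwise semantics only. The two constructions depend on it to different extents. An avoidance modality ignores events at which none of its arguments holds. The modalities of Section~\ref{all} inspect all events, and their having no arguments is essential to the proof, since it stops a formula from testing one frame in several ways. We do not know whether intermediate degrees occur over signals, where a modality sees only its arguments, or for TLTL modalities without Boolean combinations.

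\begin{thebibliography}{KMMP21}

\bibitem[AD94]{AD94} R.~Alur and D.~Dill. A theory of timed automata. \emph{Theoretical Computer Science}, 126(2), 1994.

\bibitem[AFH96]{AFH96} R.~Alur, T.~Feder, and T.~Henzinger. The benefits of relaxing punctuality. \emph{Journal of the ACM}, 43(1), 1996.

\bibitem[AH94]{AH94} R.~Alur and T.~Henzinger. A really temporal logic. \emph{Journal of the ACM}, 41(1), 1994.

\bibitem[BK10]{BK10} M.~Bodirsky and J.~K\'ara. The complexity of temporal constraint satisfaction problems. \emph{Journal of the ACM}, 57(2), 2010.

\bibitem[BMOW07]{BMOW07} P.~Bouyer, N.~Markey, J.~Ouaknine, and J.~Worrell. The cost of punctuality. In \emph{LICS}, 2007.

\bibitem[Han65]{Han65} W.~Hanf. Model-theoretic methods in the study of elementary logic. In \emph{The Theory of Models}. North-Holland, 1965.

\bibitem[H\'eb91]{Heb91} J.-J.~H\'ebrard. An algorithm for distinguishing efficiently bit-strings by their subsequences. \emph{Theoretical Computer Science}, 82(1), 1991.

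\bibitem[HKM$^+$26]{HKM26} H.-M.~Ho, S.~N.~Krishna, K.~Madnani, R.~Majumdar, and P.~Pandya. MightyPPL: Towards model checking MTL. arXiv:2609.19073, 2026.

\bibitem[HM24]{HM24} H.-M.~Ho and K.~Madnani. When do you start counting? Revisiting counting and Pnueli modalities in timed logics. arXiv:2410.00539, 2024.

\bibitem[HOW13]{HOW13} P.~Hunter, J.~Ouaknine, and J.~Worrell. Expressive completeness for metric temporal logic. In \emph{LICS}, 2013.

\bibitem[HR07]{HR07} Y.~Hirshfeld and A.~Rabinovich. Expressiveness of metric modalities for continuous time. \emph{Logical Methods in Computer Science}, 3(1), 2007.

\bibitem[KMMP21]{KMMP21} S.~N.~Krishna, K.~Madnani, M.~Mazo~Jr., and P.~Pandya. Generalizing non-punctuality for timed temporal logic with freeze quantifiers. In \emph{FM}, 2021.

\bibitem[MKP14]{MKP14} K.~Madnani, S.~N.~Krishna, and P.~Pandya. Partially punctual metric temporal logic is decidable. In \emph{TIME}, 2014.

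\bibitem[MR67]{MR67} A.~Meyer and D.~Ritchie. The complexity of loop programs. In \emph{ACM National Conference}, 1967.

\bibitem[MR10]{MR10} J.~Misra and S.~Roy. A decidable timeout based extension of propositional linear temporal logic. arXiv:1012.3704, 2010.

\bibitem[ORW09]{ORW09} J.~Ouaknine, A.~Rabinovich, and J.~Worrell. Time-bounded verification. In \emph{CONCUR}, 2009.

\bibitem[OW06]{OW06} J.~Ouaknine and J.~Worrell. On metric temporal logic and faulty Turing machines. In \emph{FoSSaCS}, 2006.

\bibitem[OW07]{OW07} J.~Ouaknine and J.~Worrell. On the decidability and complexity of metric temporal logic over finite words. \emph{Logical Methods in Computer Science}, 3(1), 2007.

\bibitem[She65]{She65} J.~C.~Shepherdson. Machine configuration and word problems of given degree of unsolvability. \emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik}, 11, 1965.

\bibitem[Soa87]{Soa87} R.~Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.

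\bibitem[Wil94]{Wil94} T.~Wilke. Specifying timed state sequences in powerful decidable logics and timed automata. In \emph{FTRTFT}, LNCS 863, 1994.

\end{thebibliography}

\end{document}
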